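# A Quasi-Polynomial Approximation Scheme for Budgeted Switch Placement and Hardening of Radial Networks under Conditionally Independent Damage

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility can reduce the harm of a future storm by installing switches and by hardening lines. The value of either investment depends on random damage and on the repair schedule that follows it. We study the choice of these investments in a radial network, under a budget, so as to minimize the expected total weighted energization time. One of several storms occurs, and repair times are independent given the storm. We give a randomized algorithm that never exceeds the budget and comes within a factor $1+\varepsilon$ of the optimum, for any number of identical crews. For fixed $\varepsilon$, it runs in quasi-polynomial time under two conditions. Node weights, repair times and the reciprocals of positive probabilities must be polynomially bounded. The storms must be either polylogarithmic in number or ordered by severity. With an arbitrary list of storms, the problem is APX-hard even for one crew.

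**Keywords:** Power system resilience, Switch placement, Hardening, Group soft precedence constraint, Approximation scheme

## 1 Introduction

A severe storm breaks many lines of a distribution network at once, and customers then wait while a limited number of crews work through the repairs. Much of this wait is determined before the storm. A hardened line is less likely to fail. A switch lets the operator isolate a damaged section, so that the customers upstream need not wait for it.

Tan, Das, Arabshahi and Kirschen [1] modeled the repair stage in a network with few switches. The switches divide the network into islands, and an island is energized once it and all islands upstream have been repaired. For given switches, known damage and $m$ crews, they obtained a $(2-1/m)$-approximation for the total weighted energization time. They proposed two planning questions for later work: where to install switches under a budget, and how this compares with spending the money on hardening.

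We treat both questions as one optimization problem. Its objective is the expectation, over exponentially many damage patterns, of the optimum of an NP-hard scheduling problem. The objective does not separate over subtrees, because all subtrees compete for the same crews. A single additional repair can also double the harm, for example when an island with $m$ equal jobs receives one more.

### 1.1 Related Work

If faults occur one at a time, the expected interruption cost is a sum over lines, and switches can be placed by dynamic programming [4]. Simultaneous faults destroy this additivity. Planning for them is commonly formulated as a two-stage stochastic program and solved by integer programming or heuristics [5]. The closest formulation to ours is the hardening problem of Tan et al. [3], who pass to a deterministic single-crew approximation. We know of no earlier approximation scheme for the stochastic problem that respects the budget, even for one storm and one crew.

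The repair stage alone is studied in [1, 2], and it is a case of scheduling with group completion times [6]. Those results take the groups and processing times as given. Here the planner determines the groups and the distributions of the processing times.

We borrow several tools. The division of time into windows follows Sitters [7], and the treatment of large and small jobs follows Hochbaum and Shmoys [8]. Li and Yuan [9] used Poisson approximation in stochastic optimization. Our rounding of a linear program is the Shapley–Folkman argument [10], and one tail bound uses the stopping argument of Hoffmann-Jørgensen. Lemma 7 is a variant of the covers for sums of independent variables in [11, 12]. We prove the versions that we need.

### 1.2 Our Results

Section 2 defines the problem. Let $S$ be the number of storms, with repair times independent given the storm. Let $N$ bound the size of the network, the integer weights and repair times, and the reciprocals of the positive probabilities. Our main result, Theorem 1, is a randomized algorithm that finds a plan within the budget whose expected harm is at most $1+\varepsilon$ times the optimum. Its running time is
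$$2^{S(\log N)^{O_\varepsilon(1)}}$$
times a polynomial in the input length. The number of crews and the investment costs are unrestricted. Corollary 1 removes the factor $S$ when storms are ordered by severity, as they are when damage grows with a single wind speed.

Section 3 reduces the repair stage to logarithmically many time windows. Section 4 contains the main structural step. In each window, an optimal plan has a core of polylogarithmically many islands. The rest of the network acts on this core only through rare single faults, which are nearly Poisson, and through a sum of small terms, which can be replaced by its mean. Section 5 searches over the resulting summaries. Section 6 shows that some restriction on the storms is necessary.

## 2 Problem Definition

The network is a tree with $n$ nodes, rooted at the source. *Line* $v$ joins node $v$ to its parent. Node $v$ has a positive integer weight $w_v$, and $W_v$ is the total weight of its subtree $T_v$.

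Each line has a list of *options*. An option specifies:

- a nonnegative rational cost;
- whether the line has a switch at its upstream end;
- for each of $S$ storms, the distribution of the integer repair time $p_v$, where $p_v=0$ means undamaged.

Options can thus describe existing switches, new switches, levels of hardening, and their combinations. We regard the root as a line that is never damaged and has a free switch. A *plan* selects one option per line. It is *affordable* if its total cost is at most the budget $B$. We assume that an affordable plan exists.

After the plan $P$ is fixed, a storm is drawn from a given distribution. Conditional on the storm, the $p_v$ are independent. They are revealed, and the damaged lines, called *jobs*, are repaired without preemption by $m$ identical crews. We may assume $m\le n$.

Opening all switches divides the tree into islands. As in [1], the energization time $E_v$ is the latest completion time of a job in the island of $v$ or in an island upstream of it. It is $0$ if there is no such job. The harm of a schedule is
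$$\sum_v w_vE_v=\sum_v W_v\,(E_v-E_{\mathrm{parent}(v)}), \tag{1}$$
where the parent of the root has time $0$. Let $H(P,p)$ be the least harm of a schedule. The goal is to attain
$$\mathrm{OPT}=\min\{\mathbb E\,H(P,p): P\text{ affordable}\}.$$

Let $N$ be an upper bound on $n$, $S$, the number of options per line, the weights, the repair times, and the reciprocals of all positive probabilities in the input. We can check line by line whether some affordable plan excludes all damage. We assume that none does, so that $\mathrm{OPT}\ge N^{-2}$.

Fix $\varepsilon\le 1/2$ with $1/\varepsilon$ an integer. It suffices to achieve the ratio $1+O(\varepsilon)$. At a loss of $1+\varepsilon$, we round positive repair times up to numbers of the form $\lfloor(1+\varepsilon)^i\rfloor$. Put
$$L=\lceil\log_2N\rceil,\qquad \eta=L^{-2}.$$
By increasing $N$, we may assume that it is large in terms of $\varepsilon$. *Polylogarithmic* means $L^{O_\varepsilon(1)}$, *negligible* means $N^{-\omega(1)}$, and *w.h.p.* means outside an event of negligible probability. All our random variables are bounded by $N^{O(1)}$, so such events change expectations negligibly.

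We use the following consequence of Bernstein's inequality. If $\Sigma$ is a sum of independent variables in $[0,R]$, then
$$|\Sigma-\mathbb E\Sigma|\le \eta\,\mathbb E\Sigma+L^4R \tag{2}$$
except with probability at most $2e^{-L^2/3}$.

## 3 A Reduction to Time Windows

Let $\hat W_v$ be $W_v$ rounded up to a power of $1+\varepsilon$. A node has at most one child with the same rounded weight as itself. The tree therefore splits into paths of constant $\hat W$, which we call *segments*. A switch is *effective* if it is the highest switch in its segment.

From now on, islands are those formed by the effective switches. We name an island $J$ by its top node and denote its parent island by $J^-$. There are $O_\varepsilon(L)$ values of $\hat W$, and islands with the same value have disjoint subtrees.

Let $\kappa=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$ and $K=\lceil\kappa(1+\varepsilon)^\kappa/\varepsilon\rceil$. Among the integer powers of $1+\varepsilon$, alternately keep $K$ and omit $\kappa$. There are $K+\kappa$ possible *offsets* for this pattern. The kept powers are *deadlines*.

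A *window* is a run of deadlines $t_1<\dots<t_K$. We write $t_{K+1}\ge t_K/\varepsilon$ for the first deadline of the next window. We use the $O_\varepsilon(L)$ windows from the last one with $t_1\le\varepsilon N^{-4}/2$ to the first one with $t_1\ge 2N^2$. In each window, put
$$\tau=t_{K+1}-t_1,\qquad \sigma=\varepsilon t_1/K.$$

A *level assignment* gives each island a level $\ell(J)\in\{1,\dots,K+1\}$ with $\ell(J)\ge\ell(J^-)$. The parent of the root has level $1$. The *loss* of the assignment is
$$\sum_J\hat W_J\,(t_{\ell(J)}-t_{\ell(J^-)}).$$
Islands at level $K+1$ are *dropped* and need no work in this window. Dropping all of $T_J$ increases the loss by at most $\tau\hat W_J$.

A job is *small* if its size is at most $\sigma$, and *large* otherwise. The *load* of a set of jobs is an integer vector with $D=O_\varepsilon(1)$ coordinates. They record the total size of the small jobs, the number of jobs of each size in $(\sigma,t_K]$, and the number of jobs longer than $t_K$. The *usage* $u\in\mathbb Z^{KD}$ of an assignment lists the loads at levels $1,\dots,K$.

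A nonnegative integer usage vector suits one crew if it contains no job longer than $t_K$ and, for each $\ell\le K$, its work at levels $1,\dots,\ell$ is at most $t_\ell$. Let $\mathcal F$ be the set of sums of $m$ such vectors. We define two values for the window.

- $Z$ is the least loss of an assignment with $u\in\mathcal F$.
- $Z^+$ is the least loss of an assignment for which some $b\in\mathcal F$ satisfies $u_i\le b_i$ on large coordinates and $u_i\le(1+\varepsilon)b_i+20m\sigma$ on small coordinates.

The counts of large jobs are never relaxed. This is why no extra crews will be needed.

**Lemma 1.** *Fix a plan and the repair times.*

*(a) For each offset there are times $d_J\ge d_{J^-}$ and a schedule that finishes each island $J$ by $d_J$, such that*
$$\sum_{\rm windows}Z\le\hat H:=\sum_J\hat W_J(d_J-d_{J^-}).$$
*Here the parent of the root has time $0$. The average of $\hat H$ over the offsets is at most $(1+\varepsilon)^3H$.*

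*(b) For each offset, the values $Z^+$ and a schedule of harm at most*
$$(1+O(\varepsilon))\Big(\sum_{\rm windows}Z^++\varepsilon N^{-2}\Big)$$
*can be computed in time $N^{O_\varepsilon(1)}$.*

*Proof.* (a) Take an optimal schedule. Let $\bar E_v$ be $E_v$ rounded up to a deadline, with zeros unchanged. The first power of $1+\varepsilon$ at or above a positive $E_v$ is omitted for a fraction $\kappa/(K+\kappa)$ of the offsets. In that case we lose a further factor of at most $(1+\varepsilon)^\kappa$. Hence the average of $\bar E_v$ is at most $(1+\varepsilon)^2E_v$.

Let $J^\downarrow$ be the lowest node in the segment of $J$, and set $d_J=\max(d_{J^-},\bar E_{J^\downarrow})$. If $v$ belongs to island $J$, the lowest switch on its root path lies in the segment of $J$. Thus $\bar E_v\le d_J$, and all jobs finish on time. Applying this inequality to the parent node of $J$ gives
$$d_J-d_{J^-}\le\bar E_{J^\downarrow}-\bar E_{\mathrm{parent}(J)}.$$
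By (1), $\hat H\le(1+\varepsilon)\sum_vw_v\bar E_v$.

In each window, choose $t_{\ell(J)}$ to be the point of $[t_1,t_{K+1}]$ nearest to $d_J$. The schedule shows that the usage lies in $\mathcal F$. The losses of these assignments sum to at most $\hat H$.

(b) There are $N^{O_\varepsilon(1)}$ usage vectors. A dynamic program over the crews lists $\mathcal F$. A dynamic program over the islands finds the least loss for each top level and usage. Together they give $Z^+$.

Write the corresponding $b$ as a sum of $m$ single-crew vectors, and distribute the large jobs accordingly. At each level, give each crew an allowance of $1+\varepsilon$ times its small coordinate, plus $20\sigma$. Fill these allowances greedily with small jobs, exceeding each by at most $\sigma$. Working in order of level, each crew finishes level $\ell$ within $(1+22\varepsilon)t_\ell$ time units.

Run the windows one after another, skipping finished jobs. In the last window, put every island at level $1$, at no loss. The values $t_K$ of all earlier windows sum to at most $2\varepsilon t_1$. So level $\ell$ of any window is finished by time $(1+O(\varepsilon))t_\ell$.

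Let $t^0$ be the first deadline used, and set $d'_J=t^0+\sum_{\rm windows}(t_{\ell(J)}-t_1)$. These times are monotone down the tree. Moreover, $d'_J$ is at least the deadline of $J$ in the first window that does not drop it. Hence $J$ is energized by $(1+O(\varepsilon))d'_J$. The bound follows from (1) and $t^0\hat W_{\rm root}\le\varepsilon N^{-2}$. ∎

## 4 A Small Summary of a Plan

Let $P^*$ be an optimal plan. Fix an offset for which $P^*$ satisfies $\mathbb E\hat H\le(1+\varepsilon)^3\mathrm{OPT}$. Throughout this section we also fix a storm and a window, and all expectations are conditional on that storm.

Let $h$ be the least power of two that is at least $\mathbb E\hat H+N^{-2}$, where $\hat H$ refers to $P^*$. Put
$$A=3\tau h/\sigma=O_\varepsilon(h),\qquad \mu=\frac{A}{3m\sigma}.$$
An error of $O(\eta A)$ per window is acceptable, since there are only $O_\varepsilon(L)$ windows.

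### 4.1 The core, the branches and the hits

Let $\lambda^*\in\mathbb R^{KD}$ equal $\mu$ on small coordinates and $7A$ on large coordinates. Accordingly, the *price* of a job $j$ is $\mu p_j$ if it is small and $7A$ otherwise. Let $\Lambda$ consist of the vectors whose $i$th coordinate, for each $i$, is $0$ or $\lambda_i^*(1+\eta)^{-j}$ for an integer $0\le j\le L^4$. This set has polylogarithmic size.

For $0\le\lambda\le\lambda^*$, let $c_J(\ell,\lambda)$ be the minimum of loss plus $\lambda\cdot$usage over level assignments of $T_J$, when $J^-$ has level $\ell$. Also define
$$a_J=\min\Big\{\tau\hat W_J,\ \sum_{\text{jobs }j\text{ in island }J}\mathrm{price}(j)+\sum_{I:\,I^-=J}a_I\Big\}.$$
Thus $a_J$ is the cheapest way to drop some subtrees and pay the price of every remaining job. The *fallback* assignment drops those subtrees and leaves the other islands at the level of $J^-$. It shows that
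$$0\le c_J(\ell,\lambda)\le a_J\le\tau\hat W_J.$$
The recursion gives $a_{J^-}\ge a_J$.

As a function of the set of jobs, $a_J$ is monotone. It is also subadditive, since we may take the union of two sets of dropped subtrees. Its value on a single job $j$ in island $I$ is $\min\{\mathrm{price}(j),\tau\hat W_I\}$. We call this the *impact* of $j$.

A threshold $\gamma\le L^{-8}A$ determines two further parameters,
$$\beta=\eta\gamma/A,\qquad \alpha=\beta\gamma/4.$$
Let $M=\tau/(\varepsilon t_1)=O_\varepsilon(1)$. We consider only the $\lceil M/\varepsilon\rceil$ thresholds given by $\gamma_1=L^{-8}A$ and $\gamma_{i+1}=L^{-8}\alpha_i$. For each of them $A/\alpha$ is polylogarithmic, and the intervals $(\alpha_i,L^8\gamma_i]$ are disjoint.

A plan *admits* a set $X$ of nodes if $X$ consists of effective switches, contains the root, and contains every effective switch above any of its members. The islands in $X$ form the *core*. A *branch* is a subtree $T_I$ with $I\notin X$ and $I^-\in X$.

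A job in a branch is a *hit* if its impact exceeds $\gamma$. The *weight* $\omega$ of a hit is the value $\hat W$ of its island. We write $c_I^\circ$ and $a_I^\circ$ for the values obtained after deleting all hits. A plan that admits $X$ is *regular* if:

- **(R1)** $\mathbb Ea_I^\circ\le\gamma/2$ for every branch, and the sum of $\mathbb Ea_I^\circ$ over the branches is at most $2A$.
- **(R2)** The expected number of hits in every branch is at most $\beta$, and $\mathbb E\sum_{\rm hits}\tau\omega\le2A^2/\gamma$.

**Lemma 2.** *For any of the thresholds $\gamma$, let $X$ consist of the root and the islands of $P^*$ with $\mathbb Ea_J>\alpha$. Then $X$ has polylogarithmic size, and $P^*$ is regular with all four bounds halved.*

*Proof.* Consider any family of disjoint subtrees $T_J$. Within them, drop the islands whose time $d$ in Lemma 1(a) exceeds $\sigma$. By (1), the dropped nodes have total weight at most $\hat H/\sigma$. The remaining jobs are finished by time $\sigma$, so they are small and have total size at most $m\sigma$. Hence, over this family,
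$$\sum_J\mathbb Ea_J\le 2\tau h/\sigma+\mu m\sigma=A.$$
Applying this to the islands with each value of $\hat W$ gives $|X|=O_\varepsilon(LA/\alpha)$. The plan admits $X$ because $a_{J^-}\ge a_J$. Applying the same bound to the branches, and using $\alpha\le\gamma/4$, gives (R1) with halved bounds.

By Markov's inequality, a branch contains a hit with probability at most $\alpha/\gamma=\beta/4$. If its expected number of hits is $q$, independence gives $1-e^{-q}\le\beta/4$. Hence $q\le\beta/2$.

Every hit has size at least $\min(\sigma,\gamma/\mu)\ge p_0:=3\sigma\gamma/A$. Consider the hits that are alone in their branches. Their islands have disjoint subtrees, in which all times $d$ are at least $p_0$. Their weights therefore sum to at most $2\hat H/p_0$. Given that a line is a hit, it is alone with probability at least $1/2$. Consequently,
$$\mathbb E\sum_{\rm hits}\tau\omega\le4\tau h/p_0\le A^2/\gamma. \qquad ∎$$

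We will treat hits separately from the other jobs in their branches. The resulting error is bounded by
$$\Delta=\sum_{\text{branches }I\text{ with a hit}}a_I^\circ\;+\sum_{\text{hits not alone in their branch}}\tau\omega.$$

**Lemma 3.** *The following hold for every regular plan.*

*(i) W.h.p., $a_I^\circ\le2L^2\gamma$ for all branches.*

*(ii) Conditioning on the hits and their sizes increases $\mathbb Ea_I^\circ$ and $\mathbb Ec_I^\circ(\ell,\lambda)$ by a factor of at most $1/(1-\beta)$.*

*(iii) $\mathbb E\Delta=O(\eta A)$.*

*Proof.* (i) Scan the lines of a branch in a fixed order, collecting the jobs that are not hits into blocks. End a block as soon as its value under $a_I$ exceeds $\gamma$. By subadditivity, a completed block has value at most $2\gamma$. Thus $a_I^\circ>2L^2\gamma$ requires at least $L^2$ completed blocks. Given the lines scanned so far, a new block is completed with probability at most $\Pr[a_I^\circ>\gamma]\le1/2$, by independence and monotonicity. The failure probability is at most $2^{-L^2}$ per branch.

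(ii) Given the hits, the other lines are independent, each conditioned on not being a hit. By monotonicity, the conditional expectation is largest when the branch has no hit. That event has probability at least $1-\beta$.

(iii) By (ii) and (R1), the first sum has expectation at most $2A\beta/(1-\beta)$. By independence and (R2), the second has expectation at most $\beta\cdot2A^2/\gamma=2\eta A$. ∎

### 4.2 The reduced problem

Let $k=2L^4|X|$. Round the size of each small job in the core to a neighboring multiple of $\sigma/k$, at random, independently and without bias. Let $r_J$ be the resulting load of island $J\in X$.

Apply (2) in each core island to the amounts added to the lower multiples. W.h.p., the true and rounded small volumes $V$ and $V'$ of every set of core islands then satisfy
$$|V'-V|\le\eta V+\sigma/2. \tag{3}$$

For $J\in X$ define the deterministic function
$$G_J(\ell,\lambda)=\sum_{\text{branches }I:\ I^-=J}\mathbb Ec_I^\circ(\ell,\lambda).$$
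The *reduced tree* consists of the core islands, with loads $r_J$, and one new leaf island for each hit. This leaf contains only that job, has weight $\omega$, and is attached to the core island from which the hit's branch hangs.

For $b\in\mathcal F$, obtain $b'$ by replacing each small coordinate $b_i$ with $(1+\eta)b_i+\sigma$. Define
$$Y=\min\Big\{\text{loss}+\max_{\lambda\in\Lambda}\Big[\sum_{J\in X}G_J(\ell(J),\lambda)-\lambda\cdot(b'-u)\Big]\Big\}. \tag{4}$$
The minimum is over $b\in\mathcal F$ and level assignments of the reduced tree with usage $u\le b'$. Since $0\in\Lambda$ and everything may be dropped, $0\le Y\le\tau\hat W_{\rm root}$.

**Lemma 4.** *Every regular plan satisfies $\mathbb EZ^+\le\mathbb EY+O(\eta A)$.*

*Proof.* Condition on the core jobs, their rounding, and the hits. This fixes an optimal solution of (4). Let $\Gamma$ be the value of its maximum term, and write $\ell_I=\ell(I^-)$.

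*Step 1: concentration.* The branches remain independent. Apply (2) to their values truncated at $2L^2\gamma$, and use Lemma 3(i) and (ii). Since $\beta\le\eta$ and $L^6\gamma\le\eta A$, w.h.p. we have $\sum_Ia_I^\circ\le3A$ and
$$\sum_Ic_I^\circ(\ell_I,\lambda)-\lambda\cdot(b'-u)\le\Gamma+O(\eta A) \tag{5}$$
for all $\lambda\in\Lambda$.

This inequality extends to all $0\le\lambda\le\lambda^*$. Indeed, rounding $\lambda$ down into $\Lambda$ reduces each $c_I^\circ$ by at most $\eta a_I^\circ$ plus a negligible amount, and it does not reduce the term $-\lambda\cdot(b'-u)$.

*Step 2: branches without hits.* Consider the linear program that chooses a convex combination of level assignments for each such branch. It minimizes
$$\text{their total loss}+\lambda^*\cdot\big(u+\text{their total usage}-b'\big)^+.$$
We call the second term the *penalty*. By duality, the optimum is the maximum over $0\le\lambda\le\lambda^*$ of the left side of (5), with the sum restricted to these branches. It is therefore at most $\Gamma+O(\eta A)$. The fallback assignments show that it is also at most $3A$.

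Only $KD$ constraints link different branches, so a basic optimal solution leaves at most $KD$ branches fractional. Give these their fallback assignments. Each replacement adds at most $a_I^\circ\le 2L^2\gamma$ to loss plus penalty, for a total of $O(\eta A)$.

*Step 3: branches with hits.* Start such a branch at level $\ell_I$. If it has one hit, raise the subtree of that hit's island to the level of the corresponding leaf in (4). This costs exactly the loss of that leaf. If it has several hits, drop the subtrees of their islands. In both cases, also drop the subtrees dropped by the fallback for $a_I^\circ$.

Every hit is now dropped or at the level reserved for it in $u$. The total loss is at most $Y+\Delta+O(\eta A)$.

*Step 4: feasibility.* The final penalty, counting all branches, is at most $3A+\sum_Ia_I^\circ\le6A$. An excess in a large coordinate would be at least one job and would cost $7A$, so there is none. The excess in a small coordinate is at most $6A/\mu=18m\sigma$. By (3), the true usage in that coordinate is at most
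$$\frac{(1+\eta)b_i+\sigma+18m\sigma+\sigma/2}{1-\eta}\le(1+\varepsilon)b_i+20m\sigma.$$
So w.h.p. the assignment is allowed in the definition of $Z^+$. Taking expectations and using Lemma 3(iii) completes the proof. ∎

The converse needs more care. An optimal assignment can adapt its core levels to fluctuations in the branches, and the core has too many assignments for a union bound. We instead charge the fluctuations to the places where the level increases.

**Lemma 5.** *For one of the thresholds $\gamma$, with $X$ as in Lemma 2, the plan $P^*$ satisfies*
$$\mathbb EY\le(1+5\varepsilon)\,\mathbb EZ+O(\eta A).$$

*Proof.* For each damage pattern, fix an assignment attaining $Z$. Call $J$ a *cut* if $\ell(J)>\ell(J^-)$. A cut contributes at least $\varepsilon t_1\hat W_J$ to the loss, so
$$\sum_{\text{cuts }J}\tau\hat W_J\le MZ.$$
Call a cut *medium* if $\tau\hat W_J\in(\alpha,L^8\gamma]$. These intervals are disjoint for the $\lceil M/\varepsilon\rceil$ thresholds. We can therefore choose $\gamma$ such that
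$$\mathbb E\sum_{\text{medium cuts }J}\tau\hat W_J\le\varepsilon\,\mathbb EZ. \tag{6}$$

In (4), take $b$ to be the usage of the fixed assignment. Keep its core levels, and give each hit the level of its island. By (3), w.h.p. $b'-u$ dominates the usage of all branch jobs other than hits.

In a branch without hits, $c_I^\circ(\ell(I^-),\lambda)$ is at most the branch's loss plus $\lambda$ times its usage. In a branch with one hit, the branch's loss is at least that of the new leaf, because $\hat W$ does not decrease toward the root. The remaining leaf losses and values $c_I^\circ$ are covered by $\Delta$. Hence w.h.p.
$$Y\le Z+\Delta+\max_{\lambda\in\Lambda}\sum_I(\mathbb Ec_I^\circ-c_I^\circ)(\ell(I^-),\lambda).$$
Here $\mathbb Ec_I^\circ$ denotes the mean function, evaluated at the indicated level.

For $J\in X$, let $F_J(\ell,\lambda)$ be the sum of $(\mathbb Ec_I^\circ-c_I^\circ)(\ell,\lambda)$ over all branches contained in $T_J$. The last sum telescopes to
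$$F_{\rm root}(\ell(\mathrm{root}),\lambda)+\sum_{\text{cuts }J\in X\setminus\{\rm root\}}\big[F_J(\ell(J),\lambda)-F_J(\ell(J^-),\lambda)\big].$$
The values $c_I^\circ$ of the branches in $T_J$ sum to at most $2\tau\hat W_J$. Thus $|F_J|\le2\tau\hat W_J$ always. By (2) and Lemma 3(i), w.h.p., simultaneously for all $J\in X$, all $\ell$ and all $\lambda\in\Lambda$,
$$|F_J(\ell,\lambda)|\le\eta\min(2\tau\hat W_J,\,2A)+3L^6\gamma.$$
This is at most $5\eta A$ at the root, and at most $5\eta\tau\hat W_J$ if $\tau\hat W_J>L^8\gamma$. Every other cut in the sum is medium, since $\tau\hat W_J\ge\mathbb Ea_J>\alpha$. Therefore, w.h.p.,
$$Y\le Z+\Delta+5\eta A+10\eta MZ+4\sum_{\text{medium cuts }J}\tau\hat W_J.$$
Now use (6), Lemma 3(iii), and $10\eta M\le\varepsilon$. ∎

The *summary* of a plan consists of the laws of the loads $r_J$, the functions $G_J$, and the *hit rates*. A hit rate is the expected number of hits with a given size, weight and core island of attachment.

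**Lemma 6.** *Let $P$ and $P'$ be regular for the same $h$, $\gamma$ and $X$. Suppose that their load laws and hit rates differ negligibly in $\ell_1$ distance, and that*
$$\sum_{J\in X}\max_{\ell,\ \lambda\in\Lambda}|G_J(\ell,\lambda)-G'_J(\ell,\lambda)|=O(\eta A).$$
*Then $|\mathbb EY-\mathbb EY'|=O(\eta A)$.*

*Proof.* Adding a hit of weight $\omega$ does not decrease $Y$. It increases $Y$ by at most $\tau\omega$, since the new leaf can be dropped.

Suppose that line $e$ is a hit with probability $q_e\le\beta$, and let $\omega_e$ be the rounded weight of its island. Replace its contribution by a Poisson number of independent hits, with mean $q_e$ and the same size distribution. The Bernoulli and Poisson counts can be coupled with expected absolute difference $2(q_e-1+e^{-q_e})\le q_e^2$. By (R2), doing this for all lines changes $\mathbb EY$ by at most
$$\sum_eq_e^2\tau\omega_e\le2\eta A.$$

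After the replacement, the core loads and the numbers of hits of each kind are all independent, and the latter are Poisson with the hit rates as means. These inputs to (4) can be coupled to agree w.h.p. for the two plans. When they agree, the values of (4) differ by $O(\eta A)$. ∎

## 5 A Dynamic Programming Algorithm

### 5.1 Counting the load laws

The law of $r_J$ records exact counts of large jobs, so its support may have polynomial size. Nevertheless, there are few essentially different such laws.

**Lemma 7.** *Fix $D$. For $0<\zeta<1/2$, the laws of sums of at most $n$ independent random vectors in $\{0,\dots,k\}^D$ can be divided into $2^{(k+\log(n/\zeta))^{O_D(1)}}$ classes of $\ell_1$ diameter at most $\zeta$.*

*Proof.* Let $\varphi=\prod_i\varphi_i$ be the characteristic function of the sum. By Fourier inversion, it suffices to describe $\varphi$ on $[0,2\pi]^D$ with uniform error $\zeta'=\zeta/(2(nk+1)^D)$.

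Cover this domain by $O(kD)^D$ cubes of half-side $\rho=1/(20kD)$, and consider a cube with center $\xi$. For complex $z$ with $\|z\|_\infty\le2\rho$,
$$|\varphi_i(\xi+z)-\varphi_i(\xi)|\le e^{1/10}-1<1/8.$$
Call factor $i$ *bad* if $|\varphi_i(\xi)|<1/2$. Bad factors have modulus at most $5/8$ on the cube. If there are more than $\log_{8/5}(1/\zeta')$ of them, we describe $\varphi$ there by $0$. Otherwise we record their distributions.

The product of the other factors equals $e^{f(z)}$, where $f$ is analytic and $|f|\le5n$ for $\|z\|_\infty\le2\rho$. By Cauchy's estimates, the Taylor polynomial of $f$ of total degree $q$ has error at most $5n2^{-q}$ for $\|z\|_\infty\le\rho$. Its coefficients in the variables $z_j/(2\rho)$ have modulus at most $5n$. We take $q=O(\log(n/\zeta'))$ and record these at most $(q+1)^D$ coefficients.

On real arguments, $e^f$ and all the bad factors have modulus at most $1$. It therefore suffices to record each number with $O_D(\log(nk/\zeta'))$ bits. The total description has the required length. ∎

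### 5.2 Profiles of partial plans

We guess the offset, the value $h$ for each storm, and the pair $(\gamma,X)$ for each storm and window. There are $2^{SL^{O_\varepsilon(1)}}$ guesses. Admitting all the sets $X$ only restricts the position of the effective switch in each segment separately. We consider only positions that obey these restrictions.

A *part* is a collection of lines and whole subtrees, with chosen options, attached to a common island whose top is not yet fixed. We call this island and its jobs *open*. We build parts from single lines by two operations. *Merging* unites two disjoint parts. *Closing at $J$* makes $J$ the top of the open island, whose parent island becomes the new open island.

To process a segment, try every allowed position $J$ of its effective switch, including none if that is allowed. Lines of the segment above $J$ must have no switch, and $J$ must have one. Then:

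1. Merge the segment's lines at or below $J$ with the already processed subtrees attached to them, and close at $J$.
2. Merge the result with the remaining lines of the segment and their attached subtrees.

If the segment has no switch, only the second step is needed. Each list is merged along a balanced binary tree. The whole computation then has depth $O_\varepsilon(L^2)$.

The *profile* of a part contains the following entries for every storm and window. Below, $I$ ranges over the islands of the part that are children of the open island and are not in $X$.

1. The law of the randomly rounded load of the open jobs, and the expected number of open jobs of each size.
2. For each $\lambda\in\Lambda$ and each possible rounded weight of the open island, the law of
$$(c^\circ(1,\lambda),\dots,c^\circ(K+1,\lambda),\,a^\circ).$$
The rounded weight determines which open jobs would be hits. The value $c^\circ(\ell,\lambda)$ is $\sum_Ic_I^\circ(\ell,\lambda)$ plus $\lambda$ times the usage of the other open jobs at level $\ell$. The value $a^\circ$ is $\sum_Ia_I^\circ$ plus their prices. Positive coordinates are rounded up to powers of $1+L^{-5}$, initially and after every operation.
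3. The sums over $I$ of $\mathbb Ec_I^\circ(\ell,\lambda)$, of $\mathbb Ea_I^\circ$, and of the expected number of hits of each size and weight in $T_I$. We also keep the maxima over $I$ of $\mathbb Ea_I^\circ$ and of the expected number of hits in $T_I$. The means of $c_I^\circ$ and $a_I^\circ$ are computed from the rounded laws.
4. For each $J\in X$ already closed, a copy of entries 1 and 3 from the moment of closing.

Merging uses convolutions, sums and maxima. Closing at $J\in X$ saves entries 1 and 3 and resets entries 1–3. Closing at $J\notin X$ takes the laws in entry 2 for weight $\hat W_J$ and applies
$$c_J^\circ(\ell,\lambda)=\min_{\ell'\ge\ell}\{\hat W_J(t_{\ell'}-t_\ell)+c^\circ(\ell',\lambda)\},\qquad a_J^\circ=\min(\tau\hat W_J,a^\circ).$$
It then recomputes entry 3 for the single child $J$, adding the hits among the formerly open jobs to those already recorded, and resets entry 1.

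**Lemma 8.** *Let $\zeta=2^{-L^4}$, and measure distances between profiles in the $\ell_1$ norm.*

*(i) Each recorded mean of $c_I^\circ$ or $a_I^\circ$ lies between the true mean and $1+\eta$ times the true mean.*

*(ii) Each operation is $N^{O(1)}$-Lipschitz in the profiles of its operands.*

*(iii) A set of profiles with pairwise distances greater than $\zeta$ has size at most $2^{SL^{O_\varepsilon(1)}}$.*

*Proof.* (i) Sums and minima of nonnegative numbers preserve multiplicative error bounds. The rounding factor is therefore at most $(1+L^{-5})^{O_\varepsilon(L^2)}\le1+\eta$.

(ii) Convolving with a fixed law, or applying a fixed map, does not increase the distance between laws. Sums, maxima, copying, and means of values bounded by $N^{O(1)}$ are all $N^{O(1)}$-Lipschitz.

(iii) The positive coordinates in entry 2 lie between $2^{-O(L^2)}$ and $N^{O(1)}$. These laws are thus supported on a fixed set of polylogarithmic size. The load laws fall under Lemma 7, with small volumes measured in units of $\sigma/k$. All other entries are numbers bounded by $N^{O(1)}$. Each of the $SL^{O_\varepsilon(1)}$ laws and numbers can therefore be specified to the required precision with polylogarithmically many bits. ∎

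### 5.3 The algorithm and its performance bound

> **Algorithm 1.** *For each guess, build lists of parts from the leaves upward, using all options and all combinations of stored parts. Thin each list by scanning it in order of increasing cost and discarding any part whose profile is within $\zeta$ of one already kept. At the root, retain the affordable plans. For each of them, estimate $\mathbb E\sum_{\rm windows}Z^+$ to within $\varepsilon N^{-2}$ by sampling. Return the plan with the smallest estimate over all guesses.*

**Theorem 1.** *Consider a radial network with any number of identical crews, $S$ storms, and repair times that are independent given the storm. Let $N$ be as in Section 2. For every $\varepsilon>0$, a randomized algorithm returns an affordable plan whose expected harm is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-1/N$. Its running time is $2^{S(\log N)^{O_\varepsilon(1)}}$ times a polynomial in the input length.*

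*Proof.* Profiles can be computed exactly, with rational numbers of polynomial length. Lemma 8(iii) bounds the sizes of the thinned lists. By Hoeffding's inequality, $N^{O(1)}$ samples per candidate make all estimates accurate with probability at least $1-1/N$. Each sample is evaluated by Lemma 1(b). This gives the running time.

Consider the guess that matches the choices for $P^*$ in Section 4 and Lemma 5. Follow the operations that build $P^*$. By induction and Lemma 8(ii), each of its parts at height $j$ has a stored substitute of no greater cost, whose profile is within $N^{O(j+1)}\zeta$. The height is $O_\varepsilon(L^2)$. Hence the root list contains a plan $P'$ that costs no more than $P^*$ and whose profile is within
$$2^{O_\varepsilon(L^3)-L^4}$$
of that of $P^*$. This distance is negligible.

Fix a storm and a window. The plan $P^*$ meets (R1) and (R2) with halved bounds. By Lemma 8(i) and the closeness of the profiles, $P'$ is regular.

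In either plan, $G_J$ is at most the sum of $\mathbb Ea_I^\circ$ over the branches attached to $J$. Lemma 8(i) and (R1) therefore give $\sum_J\max|G_J-G'_J|=O(\eta A)$. Applying Lemmas 4, 6 and 5 in turn,
$$\mathbb EZ^+(P')\le\mathbb EY(P')+O(\eta A)\le\mathbb EY(P^*)+O(\eta A)\le(1+5\varepsilon)\,\mathbb EZ(P^*)+O(\eta A).$$

Over all windows, the error terms sum to $O_\varepsilon(h/L)\le\varepsilon h$. Average over the storms, and use Lemma 1(a), the definition of $h$, and $\mathrm{OPT}\ge N^{-2}$. We obtain
$$\mathbb E\sum_{\rm windows}Z^+(P')\le(1+O(\varepsilon))\,\mathrm{OPT}.$$
The returned plan exceeds this value by at most $2\varepsilon N^{-2}$. By Lemma 1(b), its expected harm is at most $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

The guarantee does not require optimal scheduling after the storm. Running Lemma 1(b) for every offset and keeping the best schedule loses only another factor $1+O(\varepsilon)$ in expectation.

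Call the storms *ordered by severity* if they can be numbered so that, for every line and option, the repair time is stochastically nondecreasing in the storm number.

**Corollary 1.** *If the storms are ordered by severity, Theorem 1 holds with running time $2^{(\log N)^{O_\varepsilon(1)}}$ times a polynomial in the input length.*

*Proof.* Harm is monotone in the repair times. For any plan, the expected harm $f(s)$ in storm $s$ is therefore nondecreasing in $s$. With $f(0)=0$, the objective is
$$\sum_s\big(f(s)-f(s-1)\big)\Pr[\text{storm}\ge s].$$
Round each tail probability down to a power of $1+\varepsilon$. This changes the objective of every plan by a factor of at most $1+\varepsilon$. The rounded tails define a distribution on $O_\varepsilon(L)$ storms, each of probability at least $\varepsilon/(3N)$. Apply Theorem 1 to that distribution. ∎

## 6 Arbitrary Lists of Storms

An unrestricted list of storms can encode arbitrary correlations. The problem is then hard to approximate even when scheduling is trivial.

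**Proposition 1.** *There is a constant $\varepsilon_0>0$ such that, for unrestricted $S$, approximating $\mathrm{OPT}$ within $1+\varepsilon_0$ is NP-hard. This holds with one crew, no hardening, unit weights, unit costs for new switches, and two unit jobs per storm.*

*Proof.* For some constant $\delta>0$, given a cubic graph $(V,E)$ and an integer $r$, it is NP-hard to distinguish independence number at least $r$ from independence number at most $(1-\delta)r$ [13]. We may assume $r\ge|V|/4$, so that $|E|\le6r$.

For each $i\in V$, attach a path $x_i,y_i$ to the root. Line $x_i$ already has a switch, and a switch on $y_i$ costs $1$. The budget is $|V|-r$. For each edge $ij$ there is an equally likely storm that damages exactly $y_i$ and $y_j$.

Let $U$ be the set of vertices for which no switch is bought, so that $|U|\ge r$. Job $y_i$ delays weight $2$ if $i\in U$, and weight $1$ otherwise. The optimal harm in storm $ij$ is therefore
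$$3+\mathbf 1_{i\in U}+\mathbf 1_{j\in U}+\mathbf 1_{i,j\in U}.$$
The sum over the storms is $3|E|+3|U|+e(U)$, where $e(U)$ counts the edges inside $U$. In the first case its minimum is $3|E|+3r\le21r$. In the second case $e(U)\ge\delta r$, so the minimum is larger by at least $\delta r$. Any $\varepsilon_0<\delta/21$ suffices. ∎

Thus Corollary 1 does not extend to arbitrary lists of storms unless NP has randomized quasi-polynomial time algorithms.

## 7 Conclusion and Future Work

We gave an approximation scheme for choosing switches and hardening together in a radial network with conditionally independent damage. It uses neither extra budget nor extra crews. It runs in quasi-polynomial time when weights, repair times and inverse probabilities are polynomially bounded and the storms are few or ordered by severity. Running it with only switches, only hardening, or both compares these strategies at any budget, as proposed in [1].

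The exponent grows rapidly with $1/\varepsilon$, so the result concerns approximability and is not yet a practical planning method. We leave open whether a polynomial-time scheme exists, even for one storm, and whether the bounds on the numerical data can be removed. Planning with normally open switches is also open, since our reduction relies on a fixed upstream order.

## References

[1] Y. Tan, A. K. Das, P. Arabshahi, D. S. Kirschen. Post-disaster repair scheduling in partially automated electricity distribution networks. arXiv:1906.06461, 2019.

[2] Y. Tan, F. Qiu, A. K. Das, D. S. Kirschen, P. Arabshahi, J. Wang. Scheduling post-disaster repairs in electricity distribution networks. *IEEE Transactions on Power Systems* 34(4), 2019.

[3] Y. Tan, A. K. Das, P. Arabshahi, D. S. Kirschen. Distribution systems hardening against natural disasters. *IEEE Transactions on Power Systems* 33(6), 2018.

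[4] G. Celli, F. Pilo. Optimal sectionalizing switches allocation in distribution networks. *IEEE Transactions on Power Delivery* 14(3), 1999.

[5] E. Yamangil, R. Bent, S. Backhaus. Resilient upgrade of electrical distribution grids. *AAAI*, 2015.

[6] A. Lindermayr, Z. Liu, N. Megow. Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682, 2025.

[7] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SIAM Journal on Computing* 50(5), 2021.

[8] D. S. Hochbaum, D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM* 34(1), 1987.

[9] J. Li, W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[10] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1(3), 1976.

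[11] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162, 2015.

[12] I. Diakonikolas, D. M. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.

[13] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
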